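# Accuracy Limits of the Replica Approximation for Separately-Correlated Rician Fading MIMO Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mutual information of a separately-correlated Rician fading MIMO channel is commonly approximated by a Gaussian random variable, whose mean and variance Taricco obtained by the replica method. Here, we determine how far this approximation can be improved. We keep its original setting: the number $n$ of receive antennas is large, the antenna ratio, SNR and Rice factor are fixed, and the spatial correlation has no dominant eigenmodes. The line-of-sight matrix is constrained only in its total power.

First, we prove a lower bound for *every* channel in this setting. The largest error on the outage probability lies between two constant multiples of $1/n$, and at least one of the 1% and 10% outage rates is in error by order $1/n$. The reason is a sharp inequality which prevents the leading terms of the bias and of the skewness from vanishing together.

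Second, for square arrays and any positive SNR and Rice factor, we construct two channels with identical replica-symmetric free energies. Their ergodic rates differ by order $1/n$. Their outage probabilities $x$ standard deviations below the mean differ by a factor $\exp(\Theta(x^3/n))$, for $x$ between a large constant and a small multiple of $n$. Hence, for these two metrics, no formula based on the replica-symmetric free energy has a smaller order of worst-case error than the Gaussian one. Under Rayleigh fading, in contrast, that free energy determines the exact distribution.

## I. Introduction

Large-antenna approximations are a standard tool for evaluating multiple-input multiple-output (MIMO) links, since exact distributions become unwieldy when spatial correlation and a line-of-sight (LOS) component are both present. This work concerns the separately-correlated Rician channel

$$\mathbf H=\bar{\mathbf H}+\mathbf R^{1/2}\mathbf H_w\mathbf T^{1/2}$$

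and its mutual information $I=\ln\det(\mathbf I+\mathbf H\mathbf Q\mathbf H^{\mathsf H})$, where $\mathbf Q$ is the input covariance.

Taricco [1] derives by the replica method an asymptotic mean $\mu_I$ and variance $\sigma_I^2$. He proposes the approximations

$$\mathsf E[I]\approx\mu_I,\qquad P(I<r)\approx Q\Big(\frac{\mu_I-r}{\sigma_I}\Big),\qquad I_\epsilon\approx\mu_I-\sigma_IQ^{-1}(\epsilon),\tag{1}$$

where $I_\epsilon$ is the outage rate at outage probability $\epsilon$. Both parameters are read from one function of two scalar variables, the *replica-symmetric free energy*.

The Rayleigh case was treated earlier by Moustakas *et al.* [2], who also calculate formal higher-order corrections. Hachem *et al.* [3] prove the Gaussian limit in that case, with an $O(1/n)$ bound on the error of the mean.

For Rician fading, Dumont *et al.* [4] prove the $O(1/n)$ bound and Hachem *et al.* [5] prove the Gaussian limit. Both assume that the normalized LOS matrix has bounded spectral norm, which excludes the rank-one matrices simulated in [1].

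Later works widen the model. Zhang *et al.* [6] allow a non-separable variance profile, and Zhuang *et al.* [7] consider general Rayleigh correlation. Li *et al.* [8] show that, with non-Gaussian entries, channels of equal covariance can have different outage rates.

Finer information is available for independent and identically distributed (iid) Rayleigh fading. Chen and McKay [9] obtain finite-size corrections to the cumulants, and Kazakopoulos *et al.* [10] obtain the large deviations.

To our knowledge, these results leave two questions open. Can some choice of LOS and correlation make (1) more accurate than order $1/n$? And can (1) be improved by making better use of the free energy from which it is derived? We answer both in the negative. Our contributions, all in the asymptotic setting of [1], are the following.

- We prove that the Gaussian law in (1) is at Kolmogorov distance $\Theta(1/n)$ from the true law for every channel. Of any two fixed outage levels not exceeding $1/2$, at least one has an outage rate error of order $1/n$ (Theorem IV.2).
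- For square arrays and any positive Rice factor, we give two explicit channels with the same free energy and different performance (Theorem V.2). At a small fixed rate back-off per antenna, their outage probabilities differ by a factor $e^{\Theta(n^2)}$. It follows that (1) is order-optimal among all rules based on that free energy, both for the mean and for the tail (Corollary V.3).
- As a tool, we prove a second-order expansion of the law of $I$, with no bound on the spectral norm of the LOS matrix (Section III). It combines two known techniques, the loop vertex expansion [11] and the duality for moments of determinants [12].

### A. Notation

Matrices are written in boldface, and $\mathrm j=\sqrt{-1}$. We write $\|\mathbf A\|$ for the Frobenius norm, $\sigma_{\max}(\mathbf A)$ for the largest singular value, and $[\mathbf A,\mathbf B]=\mathbf{AB}-\mathbf{BA}$. A *standard Gaussian matrix* has iid circularly-symmetric complex Gaussian entries of zero mean and unit variance. The standard real Gaussian density and tail function are $\varphi(x)$ and $Q(x)$.

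The cumulants of $I$ are $\kappa_1,\kappa_2,\dots$, and $I_\epsilon=\sup\{r:P(I<r)<\epsilon\}$. The symbols $c,C$ denote positive constants that may change from line to line, and $f=\Theta(g)$ means $cg\le f\le Cg$.

## II. MIMO Channel Model

There are $n$ receive and $m$ transmit antennas. The matrices $\mathbf R,\mathbf T,\mathbf Q$ are nonnegative definite, and $\mathbf H_w$ is a standard Gaussian matrix. Setting $\widetilde{\mathbf H}=\bar{\mathbf H}\mathbf Q^{1/2}$ and $\widetilde{\mathbf T}=\mathbf Q^{1/2}\mathbf T\mathbf Q^{1/2}$, we have, in distribution,

$$I=\ln\det(\mathbf I+\mathbf G\mathbf G^{\mathsf H}),\qquad \mathbf G=\widetilde{\mathbf H}+\mathbf R^{1/2}\mathbf H_w\widetilde{\mathbf T}^{1/2}.$$

### A. Asymptotic setting

Fix an antenna ratio $\zeta>0$, a Rice factor $K\ge0$, an SNR $\rho>0$ and a constant $L$. Let $m=\lceil\zeta n\rceil$. We call a channel *admissible* if

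$$\operatorname{Tr}\mathbf R=n,\qquad \operatorname{Tr}\widetilde{\mathbf T}=\frac{\rho}{K+1},\qquad \|\widetilde{\mathbf H}\|^2=\frac{K\rho}{K+1}\,n,$$

$$\sigma_{\max}(\mathbf R)\le L,\qquad \sigma_{\max}(\widetilde{\mathbf T})\le L/n.$$

These are the hypotheses of [1, Th. IV.1].

All channels below are admissible, and all estimates hold for $n\ge n_0$. Unless stated otherwise, $n_0$ and all constants depend only on $(\zeta,K,\rho,L)$.

### B. The replica approximation

Define

$$\mathbf M(w,z)=\begin{pmatrix}\mathbf I_n+w\mathbf R&\widetilde{\mathbf H}\\-\widetilde{\mathbf H}^{\mathsf H}&\mathbf I_m+z\widetilde{\mathbf T}\end{pmatrix},\qquad \Psi(w,z)=\det\mathbf M(w,z).$$

With $k$ replicas, the calculation in [1] leads to an integral over two $k\times k$ matrices. Its exponent is $\operatorname{Tr}(\mathbf{WZ})-\ln F_k(\mathbf W,\mathbf Z)$, where

$$F_k(\mathbf W,\mathbf Z)=\det\big[\mathbf I_k\otimes\mathbf M(0,0)+\mathbf W\otimes\operatorname{diag}(\mathbf R,\mathbf 0)+\mathbf Z\otimes\operatorname{diag}(\mathbf 0,\widetilde{\mathbf T})\big].$$

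At $\mathbf W=w\mathbf I_k$ and $\mathbf Z=z\mathbf I_k$, the exponent is $k$ times the replica-symmetric free energy $wz-\ln\Psi(w,z)$.

Block inversion gives

$$\mathbf M(w,z)^{-1}=\begin{pmatrix}\mathbf A_1&\mathbf B_1\\-\mathbf B_1^{\mathsf H}&\mathbf D_1\end{pmatrix},\qquad
\begin{aligned}
\mathbf A_1&=[\mathbf I+w\mathbf R+\widetilde{\mathbf H}(\mathbf I+z\widetilde{\mathbf T})^{-1}\widetilde{\mathbf H}^{\mathsf H}]^{-1},\\
\mathbf D_1&=[\mathbf I+z\widetilde{\mathbf T}+\widetilde{\mathbf H}^{\mathsf H}(\mathbf I+w\mathbf R)^{-1}\widetilde{\mathbf H}]^{-1},\\
\mathbf B_1&=-(\mathbf I+w\mathbf R)^{-1}\widetilde{\mathbf H}\mathbf D_1.
\end{aligned}$$

The free energy is stationary when

$$w=\operatorname{Tr}(\mathbf D_1\widetilde{\mathbf T}),\qquad z=\operatorname{Tr}(\mathbf A_1\mathbf R).\tag{2}$$

These equations have a unique positive solution $(\check w,\check z)$ [1], [4, Th. 1]. From now on, $\mathbf M,\mathbf A_1,\mathbf B_1,\mathbf D_1$ are evaluated there. The entries of the Hessian of the free energy are

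$$\alpha=\operatorname{Tr}[(\mathbf A_1\mathbf R)^2],\qquad\beta=\operatorname{Tr}[(\mathbf D_1\widetilde{\mathbf T})^2],\qquad\gamma=1-\operatorname{Tr}(\mathbf B_1\widetilde{\mathbf T}\mathbf B_1^{\mathsf H}\mathbf R).$$

With $\eta=\sqrt{\alpha\beta}$ and $\Delta=\gamma^2-\eta^2$, the parameters in (1) are

$$\mu_I=\ln\Psi(\check w,\check z)-\check w\check z,\qquad\sigma_I^2=-\ln\Delta.$$

We need a quantitative form of the inequality $0<\Delta<1$ proved in [1].

**Lemma II.1.** *We have $\check w=\Theta(1)$, $\check z=\Theta(n)$, $\alpha=\Theta(n)$, $\beta=\Theta(1/n)$ and $\eta+c\le\gamma\le1$. Consequently, $\eta$, $\Delta$ and $\sigma_I$ are $\Theta(1)$.*

*Proof:* See Appendix A. ∎

## III. The Cumulant Generating Function Beyond the Gaussian Term

### A. Higher-order cumulants

**Lemma III.1.** *For every $\ell\ge3$, we have $|\kappa_\ell|\le(\ell-2)!\,(C/n)^{\ell-2}$.*

*Proof:* See Appendix B. ∎

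The function $\mathsf E[e^{tI}]$ is entire, because $I$ is a Lipschitz function of $\mathbf H_w$. By the lemma, the cumulant series converges for complex $|t|\le cn$, and there

$$\ln\mathsf E[e^{tI}]=\kappa_1t+\tfrac12\kappa_2t^2+\tfrac16\kappa_3t^3+O(|t|^4/n^2).\tag{3}$$

Thus, the values at $t=1,2,3$ determine $\kappa_1,\kappa_2,\kappa_3$ up to $O(n^{-2})$. This takes the place of the extension from integers assumed by the replica method.

### B. Saddlepoint expansion

To balance the two sides of the link, let

$$\tau=(\beta/\alpha)^{1/4},\qquad \boldsymbol\Lambda=\operatorname{diag}(\tau^{1/2}\mathbf R^{1/2},\,\tau^{-1/2}\widetilde{\mathbf T}^{1/2}).$$

Lemma II.1 gives $\sigma_{\max}(\boldsymbol\Lambda)^2\le C/\sqrt n$. Let $\boldsymbol\Pi_1,\boldsymbol\Pi_2$ project on the first $n$ and the last $m$ coordinates, and define

$$\mathbf P=\boldsymbol\Lambda\mathbf M^{-1}\boldsymbol\Lambda=\begin{pmatrix}\mathbf A&\mathbf B\\-\mathbf B^{\mathsf H}&\mathbf D\end{pmatrix},\qquad\mathbf P_i=\mathbf P\boldsymbol\Pi_i.$$

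The blocks $\mathbf A$ and $\mathbf D$ are Hermitian, and

$$\|\mathbf A\|^2=\|\mathbf D\|^2=\eta,\qquad\|\mathbf B\|^2=1-\gamma,\qquad\sigma_{\max}(\mathbf P)\le C/\sqrt n.\tag{4}$$

The last bound uses $\sigma_{\max}(\mathbf M^{-1})\le1$, which holds because the Hermitian part of $\mathbf M$ is at least $\mathbf I$.

Define $p>q>0$ by $p\pm q=(\gamma\mp\eta)^{-1/2}$, so that

$$pq=\frac{\eta}{2\Delta},\qquad p^2+q^2=\frac\gamma\Delta,\qquad(p^2-q^2)^2=\frac1\Delta.\tag{5}$$

Finally, let $\mathbf U=p\mathbf P_1-q\mathbf P_2$ and $\mathbf V=p\mathbf P_2-q\mathbf P_1$, and set

$$\begin{aligned}
b_I&=\tfrac13\operatorname{Tr}(\mathbf U^3)\operatorname{Tr}(\mathbf V^3)+\operatorname{Tr}(\mathbf U^2\mathbf V)\operatorname{Tr}(\mathbf U\mathbf V^2)-\operatorname{Tr}(\mathbf U^2\mathbf V^2),\\
s_I&=b_I-\operatorname{Tr}[(\mathbf{UV})^2]+4\operatorname{Tr}(\mathbf U^2\mathbf V)\operatorname{Tr}(\mathbf U\mathbf V^2).
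\end{aligned}\tag{6}$$

These traces are linear combinations of

$$\begin{aligned}
\operatorname{Tr}(\mathbf P_1^\ell)&=\operatorname{Tr}(\mathbf A^\ell),&
\operatorname{Tr}(\mathbf P_2^\ell)&=\operatorname{Tr}(\mathbf D^\ell),\\
\operatorname{Tr}(\mathbf P_1^{\ell+1}\mathbf P_2)&=-\operatorname{Tr}(\mathbf A^\ell\mathbf B\mathbf B^{\mathsf H}),&
\operatorname{Tr}(\mathbf P_1\mathbf P_2^{\ell+1})&=-\operatorname{Tr}(\mathbf D^\ell\mathbf B^{\mathsf H}\mathbf B),\\
\operatorname{Tr}(\mathbf P_1^2\mathbf P_2^2)&=-\operatorname{Tr}(\mathbf{ABDB}^{\mathsf H}),&
\operatorname{Tr}[(\mathbf P_1\mathbf P_2)^2]&=\|\mathbf B\mathbf B^{\mathsf H}\|^2\triangleq\omega.
\end{aligned}\tag{7}$$

All of them are real. By (4), both $b_I$ and $s_I$ are $O(1/n)$.

**Theorem III.2.** *For every admissible channel,*

$$\kappa_1=\mu_I+b_I+O(n^{-2}),\qquad\kappa_2=\sigma_I^2+O(n^{-2}),\qquad\kappa_3=6s_I+O(n^{-2}).$$

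*Proof:* See Appendix C. ∎

### C. Outage probability and outage rate

Define the error function

$$e_I(x)=b_I+\frac{s_I}{\sigma_I^2}(x^2-1).$$

**Theorem III.3.** *For every admissible channel, uniformly in $x\in\mathbb R$,*

$$P(I<\mu_I-\sigma_Ix)=Q(x)-\frac{\varphi(x)}{\sigma_I}\,e_I(x)+O(n^{-2}).\tag{8}$$

*For fixed $\epsilon\in(0,1)$ and $x_\epsilon=Q^{-1}(\epsilon)$, with constants depending also on $\epsilon$,*

$$I_\epsilon=\mu_I-\sigma_Ix_\epsilon+e_I(x_\epsilon)+O(n^{-2}).\tag{9}$$

*For $1\le x\le cn$,*

$$\ln\frac{P(I<\mu_I-\sigma_Ix)}{Q(x)}=-\frac{s_I}{\sigma_I^3}\,x^3+O\Big(\frac xn+\frac{x^4}{n^2}\Big).\tag{10}$$

*Proof:* See Appendix D. ∎

## IV. A Lower Bound Valid for Every Channel

By (8), the Gaussian approximation would have error $o(1/n)$ if both $b_I$ and $s_I$ were $o(1/n)$. These are only two conditions, whereas the channel has order $n^2$ free parameters. Nevertheless, they can never be met together.

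**Theorem IV.1.** *For every admissible channel,*

$$b_I-s_I\ \ge\ \frac{\eta^4}{4(\gamma-\eta)(\gamma+\eta)^3}\Big(\frac1n+\frac1m\Big)\ \ge\ \frac cn.\tag{11}$$

*Proof:* See Appendix E. ∎

**Remark IV.1.** The first inequality is sharp. For the square iid Rayleigh channel with a white input, we have $\gamma=1$, $\mathbf B=\mathbf 0$ and $\mathbf A=\mathbf D=\sqrt{\eta/n}\,\mathbf I$. Then (6) gives

$$b_I=\frac{\eta^3(2+\eta)}{6n(1-\eta)(1+\eta)^3},\qquad s_I=\frac{\eta^3}{3n(1+\eta)^3},$$

and equality holds.

**Theorem IV.2.** *For every admissible channel with $n\ge n_0$,*

$$\frac cn\ \le\ \sup_r\Big|P(I<r)-Q\Big(\frac{\mu_I-r}{\sigma_I}\Big)\Big|\ \le\ \frac Cn.\tag{12}$$

*Moreover, for fixed $0<\epsilon_1<\epsilon_2\le1/2$, with $n_0$ and the constants depending also on these levels,*

$$\frac cn\ \le\ \max_{i=1,2}\big|I_{\epsilon_i}-\mu_I+\sigma_IQ^{-1}(\epsilon_i)\big|\ \le\ \frac Cn.\tag{13}$$

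*Proof:* The upper bounds follow from (8) and (9), since $b_I$ and $s_I$ are $O(1/n)$.

For the lower bounds, fix $x_1,x_2$ with $x_1^2\ne x_2^2$. Then

$$s_I=\sigma_I^2\,\frac{e_I(x_1)-e_I(x_2)}{x_1^2-x_2^2},\qquad b_I=e_I(x_1)-\frac{s_I}{\sigma_I^2}(x_1^2-1).$$

Together with (11) and $\sigma_I=\Theta(1)$, this gives $\max_i|e_I(x_i)|\ge c/n$. Taking $(x_1,x_2)=(0,1)$ in (8) proves (12). Taking $x_i=Q^{-1}(\epsilon_i)$ in (9) proves (13). ∎

**Remark IV.2.** The theorem covers the all-ones LOS matrix with exponential correlation (of any fixed base below one) used in [1]. It does not assert that the mean alone, or one prescribed outage rate, is always in error by order $1/n$.

## V. Analytic Example: Two Channels with the Same Free Energy

Theorem III.3 shows how to correct (1) when the channel matrices are available in full. We now ask whether the free energy alone suffices.

Under Rayleigh fading it does. In that case $\Psi(w,z)=\det(\mathbf I+w\mathbf R)\det(\mathbf I+z\widetilde{\mathbf T})$ determines both spectra, and therefore the exact law of $I$.

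Under Rician fading, one of the terms in (6) is not determined by $\Psi$. It has a simple form when $\mathbf R=\mathbf I$. Let $\mathbf N=\widetilde{\mathbf H}^{\mathsf H}\widetilde{\mathbf H}$. Then

$$\Psi(w,z)=(1+w)^n\det\Big(\mathbf I+z\widetilde{\mathbf T}+\frac{\mathbf N}{1+w}\Big),\tag{14}$$

and we define

$$\chi=\frac{\big\|\mathbf D_1^{3/2}\,[\widetilde{\mathbf T},\mathbf N]\,\mathbf D_1^{3/2}\big\|^2}{6\,(1+\check w)^4\,\Delta}.$$

**Lemma V.1.** *If two admissible channels of the same size have $\mathbf R=\mathbf I$ and the same polynomial $\Psi$, then they have the same values of $\mu_I$, $\sigma_I$, $b_I+\chi$ and $s_I-\chi$.*

*Proof:* See Appendix F. ∎

It remains to change the commutator without changing $\Psi$. Fix $K>0$, $\rho>0$ and $0<\theta\le1/2$, and let $m=n$.

Given signs $\varepsilon_1,\dots,\varepsilon_{n-1}$, let $\mathbf S_\varepsilon$ have entries $\varepsilon_i$ in positions $(i,i+1)$ and zeros elsewhere. Write $\mathbf S$ when all signs are positive. Consider

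$$\mathbf R=\mathbf I,\qquad\mathbf T=\mathbf I+\theta(\mathbf S+\mathbf S^{\mathsf T}),\qquad\mathbf Q=\frac{\rho\,\mathbf I}{(K+1)n},\qquad\bar{\mathbf H}=n\sqrt{\frac K{2n-1}}\,(\mathbf I+\mathrm j\,\mathbf S_\varepsilon).$$

Thus, only adjacent transmit antennas are correlated, and each receive antenna has at most two direct paths, in phase quadrature. These channels are admissible for $L\ge2\max\{1,\rho\}$.

Let $I^+$ be the mutual information for the constant signs $\varepsilon_i=1$, and $I^-$ that for the alternating signs $\varepsilon_i=(-1)^i$.

**Theorem V.2.** *The two channels have the same polynomial $\Psi$, and hence the same $\mu_I$ and $\sigma_I$, for all $n$, $K$ and $\rho$. For fixed $K,\rho,\theta$ as above and all large $n$,*

$$\frac cn\le\mathsf E[I^+]-\mathsf E[I^-]\le\frac Cn.\tag{15}$$

*Furthermore, there are constants $c_0,C_0>0$ such that*

$$\frac{c\,x^3}n\le\ln\frac{P(I^+<\mu_I-\sigma_Ix)}{P(I^-<\mu_I-\sigma_Ix)}\le\frac{C\,x^3}n\qquad\text{for }C_0\le x\le c_0n.\tag{16}$$

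*All constants depend only on $K$, $\rho$ and $\theta$.*

*Proof:* Let $\mathbf e_1$ be the first coordinate vector. We have

$$\widetilde{\mathbf T}=g\,\mathbf T,\qquad\mathbf N=h\,[\,2\mathbf I-\mathbf e_1\mathbf e_1^{\mathsf T}+\mathrm j(\mathbf S_\varepsilon-\mathbf S_\varepsilon^{\mathsf T})\,],$$

where

$$g=\frac\rho{(K+1)n},\qquad h=\frac{K\rho\,n}{(K+1)(2n-1)}.$$

The matrix $\mathbf I+z\widetilde{\mathbf T}+y\mathbf N$ is tridiagonal. By the three-term recursion, its determinant depends only on its diagonal and on the products of opposite off-diagonal entries. The diagonal does not involve the signs, and each product equals $(zg\theta)^2+(yh)^2$. By (14), $\Psi$ does not depend on the signs.

Next,

$$[\widetilde{\mathbf T},\mathbf N]=gh\theta\,\Big(\mathrm j\,[\mathbf S+\mathbf S^{\mathsf T},\mathbf S_\varepsilon-\mathbf S_\varepsilon^{\mathsf T}]-[\mathbf S+\mathbf S^{\mathsf T},\mathbf e_1\mathbf e_1^{\mathsf T}]\Big).$$

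The matrix in parentheses is pentadiagonal with bounded entries. For constant signs it has only four nonzero entries, since the first commutator reduces to $2[\mathbf S^{\mathsf T},\mathbf S]$. For alternating signs, each entry $(i,i+2)$ equals $\mathrm j(\varepsilon_{i+1}-\varepsilon_i)$ and has modulus $2$.

In both cases $c\,\mathbf I\le\mathbf D_1\le\mathbf I$, because $\check z\widetilde{\mathbf T}$ and $\mathbf N$ have bounded spectral norms. Since $gh=\Theta(1/n)$, we obtain $\chi^+=O(n^{-2})$ and $\chi^-=\Theta(1/n)$. Lemma V.1 then yields

$$b_I^+-b_I^-=s_I^--s_I^+=\chi^--\chi^+=\Theta(1/n).$$

Theorem III.2 gives (15). By (10), the logarithm in (16) equals

$$\frac{\chi^--\chi^+}{\sigma_I^3}\,x^3+O\Big(\frac xn+\frac{x^4}{n^2}\Big).$$

The first term dominates when $C_0$ is large and $c_0$ is small. ∎

**Remark V.1.** At the rate $\mu_I-\delta n$, with $\delta>0$ small and fixed, the ratio of the outage probabilities is $\exp(\Theta(\delta^3n^2))$. Thus, the free energy does not determine even the leading order of the outage exponent. The channel with the larger ergodic rate is the one with the larger outage probability.

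Call an approximation rule *replica-symmetric* if it depends on the LOS matrix only through $\Psi$. Such a rule may use $\mathbf R,\mathbf T,\mathbf Q$, all derivatives of the free energy, and its values at all other SNRs and Rice factors.

**Corollary V.3.** *Let $\zeta=1$, $K>0$ and $L\ge2\max\{1,\rho\}$. Over admissible channels, the smallest worst-case error of a replica-symmetric rule is*

- *$\Theta(1/n)$ for the ergodic rate $\mathsf E[I]$;*
- *$\Theta(x^3/n)$ for $\ln P(I<\mu_I-\sigma_Ix)$, uniformly in $C_0\le x\le c_0n$.*

*The approximations (1) attain both orders.*

*Proof:* Take $\theta=1/2$. A replica-symmetric rule returns the same value for $I^+$ and $I^-$, so it errs on one of them by at least half the difference in (15) or (16). Theorem III.2 and (10) give the matching upper bounds for (1). ∎

In particular, the Gaussian outage probability has vanishing relative error for $1\le x=o(n^{1/3})$. No replica-symmetric rule achieves this for all admissible channels when $x$ is of order $n^{1/3}$.

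**Remark V.2.** If $\mathbf W$ and $\mathbf Z$ commute, simultaneous triangularization gives $F_k(\mathbf W,\mathbf Z)=\prod_i\Psi(w_i,z_i)$, where $w_i,z_i$ are their paired eigenvalues. Hence, the replica exponents of the two channels agree on all commuting pairs. These include the hierarchical matrices with a common block structure used in replica symmetry breaking.

## VI. Conclusions

We identified two limits on the accuracy of the replica approximation of [1], at fixed SNR, Rice factor and antenna ratio, and without dominant correlation eigenmodes.

The first holds channel by channel. The leading bias always exceeds one sixth of the leading third cumulant by order $1/n$, so the error of the Gaussian law is exactly of that order.

The second concerns the method. For square Rician channels, the replica-symmetric free energy misses a commutator between the transmit correlation and the LOS Gram matrix. That commutator affects both the $1/n$ term of the ergodic rate and the leading term of the outage exponent. Any improvement in the order of the worst-case error must therefore use further information, such as the traces in (6).

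We have not determined whether $b_I$ itself is positive for every Rician channel.

## Appendix

### A. Proof of Lemma II.1

Since $\sigma_{\max}(\mathbf M^{-1})\le1$, we have $\check w\le\rho$, $\check z\le n$, $\alpha\le L^2n$ and $\beta\le L^2m/n^2$. It follows that $\operatorname{Tr}(\mathbf A_1^{-1})\le n+2\rho n$ and $\operatorname{Tr}(\mathbf D_1^{-1})\le m+2\rho n$.

By the Cauchy–Schwarz inequality,

$$(\operatorname{Tr}\mathbf R)^2\le\check z\operatorname{Tr}(\mathbf R\mathbf A_1^{-1})\le Cn\check z,\qquad(\operatorname{Tr}\widetilde{\mathbf T})^2\le\check w\operatorname{Tr}(\widetilde{\mathbf T}\mathbf D_1^{-1})\le C\check w.$$

Hence $\check z\ge cn$ and $\check w\ge c$. The lower bounds on $\alpha$ and $\beta$ follow from $\alpha\ge\check z^2/n$ and $\beta\ge\check w^2/m$.

The diagonal blocks of the identity $\mathbf M^{-1}+\mathbf M^{-\mathsf H}=\mathbf M^{-1}(\mathbf M+\mathbf M^{\mathsf H})\mathbf M^{-\mathsf H}$ give

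$$\begin{aligned}
\mathbf A_1&=\mathbf A_1(\mathbf I+\check w\mathbf R)\mathbf A_1+\mathbf B_1(\mathbf I+\check z\widetilde{\mathbf T})\mathbf B_1^{\mathsf H},\\
\mathbf D_1&=\mathbf D_1(\mathbf I+\check z\widetilde{\mathbf T})\mathbf D_1+\mathbf B_1^{\mathsf H}(\mathbf I+\check w\mathbf R)\mathbf B_1.
\end{aligned}$$

Multiply these by $\mathbf R$ and $\widetilde{\mathbf T}$, respectively, and take traces. Using $\operatorname{Tr}(\mathbf R\mathbf A_1^2)\ge\check z^2/n$ and $\operatorname{Tr}(\widetilde{\mathbf T}\mathbf D_1^2)\ge\check w^2/\rho$, we obtain

$$\gamma\ge\frac{\check w}{\check z}\alpha+\frac{\check z}n,\qquad\gamma\ge\frac{\check z}{\check w}\beta+\frac{\check w}\rho.$$

Averaging and applying the arithmetic–geometric mean inequality gives $\gamma\ge\eta+c$. Since $\gamma\le1$ by definition, we get $c\le\Delta\le1-\eta^2$. ∎

### B. Proof of Lemma III.1

We follow the loop vertex expansion of Rivasseau [11]. It rests on the following consequence of the forest formula [13], [14].

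Let $f$ be a smooth real function of a standard Gaussian matrix, with bounded derivatives of every positive order. For $\ell\ge2$, its $\ell$th cumulant equals

$$\sum_{\mathcal T}\int_{[0,1]^{\ell-1}}\mathsf E\Big[\prod_{\{a,b\}\in\mathcal T}\nabla_{ab}\ \prod_{a=1}^\ell f(\mathbf X_a)\Big]d\mathbf u,\tag{17}$$

where

$$\nabla_{ab}=\sum_{i,j}\Big(\frac{\partial}{\partial(\mathbf X_a)_{ij}}\frac{\partial}{\partial(\mathbf X_b)^*_{ij}}+\frac{\partial}{\partial(\mathbf X_a)^*_{ij}}\frac{\partial}{\partial(\mathbf X_b)_{ij}}\Big).$$

The sum runs over the trees on $\{1,\dots,\ell\}$, and $\mathbf u$ assigns a weight to each edge. The $\mathbf X_a$ are jointly Gaussian standard matrices. Corresponding entries of $\mathbf X_a$ and $\mathbf X_b$ have correlation equal to the smallest weight on the path from $a$ to $b$.

In our case, $f(\mathbf X)=\ln\det\mathcal M(\mathbf X)$, with

$$\mathcal M(\mathbf X)=\mathbf M(0,0)+\boldsymbol\Lambda\begin{pmatrix}\mathbf 0&\mathbf X\\-\mathbf X^{\mathsf H}&\mathbf 0\end{pmatrix}\boldsymbol\Lambda.$$

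The Hermitian part of $\mathcal M(\mathbf X)$ is the identity. Hence $\boldsymbol\Gamma(\mathbf X)=\boldsymbol\Lambda\mathcal M(\mathbf X)^{-1}\boldsymbol\Lambda$ has spectral norm at most $C/\sqrt n$, for every $\mathbf X$ and every LOS matrix.

A partial derivative of $f$ of order $d$ is a signed sum of $(d-1)!$ traces. In each trace, $d$ copies of $\boldsymbol\Gamma$ alternate with matrix units $\mathbf e_i\mathbf e_{n+j}^{\mathsf T}$ or their transposes.

Each of the two terms of $\nabla_{ab}$ merges two traces, by the identity

$$\sum_{i,j}\operatorname{Tr}(\mathbf Y\mathbf e_i\mathbf e_{n+j}^{\mathsf T})\operatorname{Tr}(\mathbf Y'\mathbf e_{n+j}\mathbf e_i^{\mathsf T})=\operatorname{Tr}(\boldsymbol\Pi_2\mathbf Y\boldsymbol\Pi_1\mathbf Y').$$

A tree has no cycles, so the two traces joined at each step are distinct. After all edges are summed, a single trace remains, containing projections and $2(\ell-1)$ factors $\boldsymbol\Gamma$. Its modulus is at most $(n+m)(C/n)^{\ell-1}$.

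There are $(\ell-2)!/\prod_a(d_a-1)!$ trees with given degrees $d_a$, and at most $4^{\ell-1}$ degree sequences. Thus, (17) is bounded in modulus by

$$(\ell-2)!\;8^{\ell-1}(n+m)(C/n)^{\ell-1}.$$

For $\ell\ge3$, this proves the lemma after enlarging $C$. ∎

### C. Proof of Theorem III.2

Fix $k\in\{1,2,3\}$, and let $\boldsymbol\Xi$ be a $k\times k$ standard Gaussian matrix.

*1) Duality.* We first show that

$$\mathsf E[e^{kI}]=\mathsf E[F_k(\boldsymbol\Xi,\boldsymbol\Xi^{\mathsf H})].\tag{18}$$

This is the anticommuting counterpart of the integral in [1]; see [12] for identities of this type.

Write $\det\mathcal M(\mathbf H_w)^k$ as the Grassmann integral of $\exp(\sum_{a=1}^k\bar\psi_a\mathcal M(\mathbf H_w)\psi_a)$. Let $u_a,v_a$ be the two blocks of $\operatorname{diag}(\mathbf R^{1/2},\widetilde{\mathbf T}^{1/2})\psi_a$. Let $\bar u_a,\bar v_a$ be the two blocks of $\bar\psi_a\operatorname{diag}(\mathbf R^{1/2},\widetilde{\mathbf T}^{1/2})$.

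The random factor has expectation

$$\begin{aligned}
\mathsf E\exp\sum_a(\bar u_a\mathbf H_wv_a-\bar v_a\mathbf H_w^{\mathsf H}u_a)
&=\exp\Big(-\sum_{a,b,i,j}\bar u_{ai}v_{aj}\bar v_{bj}u_{bi}\Big)\\
&=\exp\sum_{a,b}(\bar u_au_b)(\bar v_bv_a)\\
&=\mathsf E\exp\sum_{a,b}\big(\Xi_{ab}\,\bar u_au_b+\Xi_{ab}^*\,\bar v_bv_a\big).
\end{aligned}$$

All series terminate. Integrating the Grassmann variables gives (18).

*2) Translation to the saddlepoint.* For any polynomial $F$,

$$\mathsf E[F(\boldsymbol\Xi,\boldsymbol\Xi^{\mathsf H})]=e^{-k\check w\check z}\,\mathsf E\Big[F(\check w\mathbf I+\tau\boldsymbol\Xi,\ \check z\mathbf I+\tau^{-1}\boldsymbol\Xi^{\mathsf H})\,e^{-\tau\check z\operatorname{Tr}\boldsymbol\Xi-\tau^{-1}\check w\operatorname{Tr}\boldsymbol\Xi^{\mathsf H}}\Big].$$

Indeed, both sides equal $e^{\operatorname{Tr}(\mathbf J\mathbf J')}$ for $F=e^{\operatorname{Tr}(\mathbf{JW}+\mathbf J'\mathbf Z)}$, and polynomials are obtained by differentiating in $\mathbf J,\mathbf J'$.

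By (2), we have $\operatorname{Tr}\mathbf P_1=\tau\check z$ and $\operatorname{Tr}\mathbf P_2=\check w/\tau$. Taking $F=F_k$ and factoring out $\Psi(\check w,\check z)^k$ therefore gives

$$\mathsf E[e^{k(I-\mu_I)}]=\pi^{-k^2}\int\det(\mathbf I+\mathbf Y)\,e^{-\operatorname{Tr}\mathbf Y-\|\boldsymbol\Xi\|^2}d\boldsymbol\Xi,\qquad\mathbf Y=\boldsymbol\Xi\otimes\mathbf P_1+\boldsymbol\Xi^{\mathsf H}\otimes\mathbf P_2.\tag{19}$$

*3) Dominance of the saddlepoint.* Applying $x\le e^{x-1}$ to the eigenvalues of $(\mathbf I+\mathbf Y)^{\mathsf H}(\mathbf I+\mathbf Y)$ gives

$$|\det(\mathbf I+\mathbf Y)e^{-\operatorname{Tr}\mathbf Y}|\le e^{\|\mathbf Y\|^2/2}.$$

By (4), $\|\mathbf Y\|^2=\|\boldsymbol\Xi\|^2\|\mathbf P\|^2=2(1-\gamma+\eta)\|\boldsymbol\Xi\|^2$. Thus, the integrand in (19) is bounded in modulus by $e^{-(\gamma-\eta)\|\boldsymbol\Xi\|^2}$. By Lemma II.1, the region $\|\boldsymbol\Xi\|>n^{1/6}$ contributes $O(e^{-cn^{1/3}})$.

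*4) Expansion.* Put $y_\ell=(-1)^{\ell-1}\operatorname{Tr}(\mathbf Y^\ell)/\ell$. By (4), $|y_\ell|\le Cn(C\|\boldsymbol\Xi\|/\sqrt n)^\ell$.

For $\|\boldsymbol\Xi\|\le n^{1/6}$, the integrand equals $\exp(-\|\boldsymbol\Xi\|^2+\sum_{\ell\ge2}y_\ell)$, and $\sum_{\ell\ge3}|y_\ell|\le C$. Hence

$$\exp\sum_{\ell\ge3}y_\ell=1+y_4+\tfrac12y_3^2+\big(y_3+y_5+y_3y_4+\tfrac16y_3^3\big)+O\Big(\frac{1+\|\boldsymbol\Xi\|^{12}}{n^2}\Big).$$

The bracketed terms are odd in $\boldsymbol\Xi$ and integrate to zero. The quadratic part of the exponent is

$$-\|\boldsymbol\Xi\|^2+y_2=-\gamma\|\boldsymbol\Xi\|^2-\eta\operatorname{Re}\operatorname{Tr}(\boldsymbol\Xi^2)\le-(\gamma-\eta)\|\boldsymbol\Xi\|^2.$$

So the remainder contributes $O(n^{-2})$, and the other terms may be integrated over the whole space.

Substitute $\boldsymbol\Xi=p\,\boldsymbol\Omega-q\,\boldsymbol\Omega^{\mathsf H}$. This multiplies the Hermitian part by $p-q$ and the skew-Hermitian part by $p+q$. The quadratic part becomes $-\|\boldsymbol\Omega\|^2$, the Jacobian is $(p^2-q^2)^{k^2}=e^{k^2\sigma_I^2/2}$, and

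$$\mathbf Y=\boldsymbol\Omega\otimes\mathbf U+\boldsymbol\Omega^{\mathsf H}\otimes\mathbf V.$$

For a standard Gaussian $\boldsymbol\Omega$, Wick's formula gives

$$\begin{aligned}
\mathsf E\operatorname{Tr}[\boldsymbol\Omega^2(\boldsymbol\Omega^{\mathsf H})^2]&=k^3+k,&\mathsf E\operatorname{Tr}[(\boldsymbol\Omega\boldsymbol\Omega^{\mathsf H})^2]&=2k^3,\\
\mathsf E|\operatorname{Tr}(\boldsymbol\Omega^3)|^2&=3k^3+3k,&\mathsf E|\operatorname{Tr}(\boldsymbol\Omega^2\boldsymbol\Omega^{\mathsf H})|^2&=5k^3+k.
\end{aligned}$$

Consequently,

$$\begin{aligned}
\mathsf E[y_4]&=-(k^3+k)\operatorname{Tr}(\mathbf U^2\mathbf V^2)-k^3\operatorname{Tr}[(\mathbf{UV})^2],\\
\tfrac12\mathsf E[y_3^2]&=\tfrac13(k^3+k)\operatorname{Tr}(\mathbf U^3)\operatorname{Tr}(\mathbf V^3)+(5k^3+k)\operatorname{Tr}(\mathbf U^2\mathbf V)\operatorname{Tr}(\mathbf U\mathbf V^2).
\end{aligned}$$

Their sum is $kb_I+k^3s_I$, so that

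$$\ln\mathsf E[e^{kI}]=k(\mu_I+b_I)+\tfrac12k^2\sigma_I^2+k^3s_I+O(n^{-2}).$$

Comparison with (3) at $k=1,2,3$ gives a nonsingular Vandermonde system, which proves the theorem. ∎

### D. Proof of Theorem III.3

*1) Decay of the characteristic function.* We show that

$$|\mathsf E[e^{\mathrm jtI}]|\le Cn^2t^{-4}+e^{-cn^2}\qquad\text{for real }t\ne0.\tag{20}$$

After a unitary rotation, $\mathbf R$ is diagonal and the rows of $\mathbf G$ are independent. At least $n/(2L)$ diagonal entries of $\mathbf R$ are at least $1/2$. Among the corresponding rows, one has a mean of squared norm at most $2L\rho$. Call this row $\mathbf g$ and its diagonal entry $r$, and collect the other rows in $\mathbf G'$.

With $\mathbf C=(\mathbf I+\mathbf G'^{\mathsf H}\mathbf G')^{-1}$, we have

$$I=-\ln\det\mathbf C+\ln V,\qquad V=1+\mathbf g\mathbf C\mathbf g^{\mathsf H}.$$

The norm $\|\mathbf G\|$ is an $(L/\sqrt n)$-Lipschitz function of $\mathbf H_w$, and $\mathsf E\|\mathbf G\|^2=\rho n$. By Gaussian concentration, $\|\mathbf G'\|^2\le2\rho n$ except with probability at most $e^{-cn^2}$. We condition on such a $\mathbf G'$.

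Then $V=V_0+\sum_i\lambda_i|\xi_i+a_i|^2$. Here $V_0\ge1$ and the $a_i$ are constants, the $\xi_i$ are iid standard complex Gaussian, and the $\lambda_i$ are the nonzero eigenvalues of $r\widetilde{\mathbf T}^{1/2}\mathbf C\widetilde{\mathbf T}^{1/2}$. They satisfy

$$\lambda_i\le\frac{L^2}n,\qquad\sum_i\lambda_i\ge\frac{(\operatorname{Tr}\widetilde{\mathbf T})^2}{2\operatorname{Tr}(\widetilde{\mathbf T}\mathbf C^{-1})}\ge c.$$

Hence, for some $c'>0$, at least $N=\lceil c'n\rceil$ of them exceed $\lambda_0=c'/n$.

For $\lambda\ge\lambda_0$,

$$\mathsf E\big[e^{-s\lambda|\xi+a|^2}\big]=\frac1{1+s\lambda_0}\cdot\frac{1+s\lambda_0}{1+s\lambda}\cdot\exp\Big(-\frac{s\lambda|a|^2}{1+s\lambda}\Big).$$

The second factor is the Laplace transform of a mixture of an exponential law and an atom at zero. The third is that of a compound Poisson law. Therefore $V$ has the law of $\lambda_0W+V'$, where $V'\ge1$ is independent of $W$, and $W$ has density $f_N(x)=x^{N-1}e^{-x}/(N-1)!$.

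Four integrations by parts give

$$|\mathsf E[V^{\mathrm jt}]|\le(\lambda_0t)^{-4}\,\mathsf E\Big[V^4\,\Big|\frac{f_N^{(4)}(W)}{f_N(W)}\Big|\Big].$$

Since $V\le1+\|\mathbf g\|^2$, we have $\mathsf E[V^8]\le C$. Writing $l_i$ for the $i$th derivative of $\ln f_N$,

$$f_N^{(4)}/f_N=l_1^4+6l_1^2l_2+3l_2^2+4l_1l_3+l_4.$$

In every fixed moment norm, $l_1(W)=(N-1-W)/W$ is $O(N^{-1/2})$, and $l_i(W)$ is $O(N^{1-i})$ for $i\ge2$. So $f_N^{(4)}/f_N$ has root mean square $O(N^{-2})$. The Cauchy–Schwarz inequality yields (20).

*2) Proof of (8).* Let $\phi(t)$ be the characteristic function of $(I-\mu_I)/\sigma_I$. By (3) and Theorem III.2, for $|t|\le c_1n$,

$$\phi(t)=e^{-t^2/2+\psi(t)},\qquad\psi(t)=\frac{b_I}{\sigma_I}\,\mathrm jt+\frac{s_I}{\sigma_I^3}(\mathrm jt)^3+O\Big(\frac{|t|+t^4}{n^2}\Big).$$

For small $c_1$, we have $|\psi(t)|\le1+t^2/4$ on this interval. Define

$$\phi_0(t)=e^{-t^2/2}\Big[1+\frac{b_I}{\sigma_I}\,\mathrm jt+\frac{s_I}{\sigma_I^3}(\mathrm jt)^3\Big].$$

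This is the Fourier–Stieltjes transform of $Q(-x)-\varphi(x)e_I(x)/\sigma_I$, a function with bounded derivative. From $|e^\psi-1-\psi|\le|\psi|^2e^{|\psi|}$ we get

$$|\phi(t)-\phi_0(t)|\le Cn^{-2}(|t|+t^6)\,e^{-t^2/4}\qquad\text{for }|t|\le c_1n.$$

By Esseen's smoothing inequality [15, Ch. V], the error in (8) is at most

$$C\int_{-n^2}^{n^2}\frac{|\phi(t)-\phi_0(t)|}{|t|}\,dt+\frac C{n^2}.$$

The range $|t|\le c_1n$ contributes $O(n^{-2})$ by the preceding bound. The remaining range contributes $O(n^{-2})$ by (20).

*3) Proof of (9).* For $|y|\le1/n$, (8) gives

$$P\big(I<\mu_I-\sigma_Ix_\epsilon+e_I(x_\epsilon)+y\big)=\epsilon+\frac{\varphi(x_\epsilon)}{\sigma_I}\,y+O(n^{-2}).$$

Taking $y=\pm C/n^2$ with $C$ large brackets $I_\epsilon$.

*4) Proof of (10).* We use the following result of Rudzkis, Saulis and Statulevičius, in the form given in [16, Th. 2.1]. Suppose $X$ has zero mean and unit variance, and its cumulants of order $\ell\ge3$ are bounded in modulus by $(\ell-2)!/d^{\ell-2}$. Then, with absolute constants, for $0\le y\le cd$,

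$$P(X\ge y)=e^{\mathcal L(y)}Q(y)\Big[1+O\Big(\frac{1+y}d\Big)\Big],\qquad\mathcal L(y)=\frac{y^2}2-\sup_t\big\{ty-\ln\mathsf E[e^{tX}]\big\}.$$

For small $y/d$, the supremum is attained at $t=y+O(y^2/d)$. Hence $\mathcal L(y)=\mathsf E[X^3]\,y^3/6+O(y^4/d^2)$.

Apply this to $X=(\kappa_1-I)/\sqrt{\kappa_2}$, for which Lemma III.1 allows $d=cn$. This variable has no atoms, because $e^I$ is a nonconstant polynomial in the real and imaginary parts of $\mathbf H_w$.

By Theorem III.2, $\mathsf E[X^3]=-6s_I/\sigma_I^3+O(n^{-2})$, and the rate $\mu_I-\sigma_Ix$ corresponds to $y=x+O(1/n)$. Finally, $\ln Q(y)-\ln Q(x)=O(x/n)$ for $x\ge1$, which gives (10). ∎

### E. Proof of Theorem IV.1

Using (5), set

$$u=pq=\frac\eta{2\Delta},\qquad v=p^2-pq+q^2=\frac{2\gamma-\eta}{2\Delta},$$

and

$$Z=u^2\big[\operatorname{Tr}(\mathbf A^4)+\operatorname{Tr}(\mathbf D^4)\big]+2uv\big(\|\mathbf{AB}\|^2+\|\mathbf{BD}\|^2\big).$$

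We have $\mathbf{UV}=p^2\mathbf P_1\mathbf P_2+q^2\mathbf P_2\mathbf P_1-u(\mathbf P_1^2+\mathbf P_2^2)$. Squaring and using (7) gives

$$\operatorname{Tr}[(\mathbf{UV})^2]=Z+2u^2\|\mathbf{AB}-\mathbf{BD}\|^2+(p^4+q^4)\,\omega.\tag{21}$$

Since $\mathbf U+\mathbf V=(p-q)\mathbf P$, the same identities give

$$\operatorname{Tr}(\mathbf U^2\mathbf V)+\operatorname{Tr}(\mathbf U\mathbf V^2)=-(p-q)\Big\{\operatorname{Tr}[\mathbf A(u\mathbf A^2+v\mathbf B\mathbf B^{\mathsf H})]+\operatorname{Tr}[\mathbf D(u\mathbf D^2+v\mathbf B^{\mathsf H}\mathbf B)]\Big\}.$$

Now $\|\mathbf A\|^2+\|\mathbf D\|^2=2\eta$, $(p-q)^2=1/(\gamma+\eta)$, and

$$\|u\mathbf A^2+v\mathbf B\mathbf B^{\mathsf H}\|^2+\|u\mathbf D^2+v\mathbf B^{\mathsf H}\mathbf B\|^2=Z+2v^2\omega.$$

The inequality $4xy\le(x+y)^2$, followed by the Cauchy–Schwarz inequality, therefore yields

$$4\operatorname{Tr}(\mathbf U^2\mathbf V)\operatorname{Tr}(\mathbf U\mathbf V^2)\le\frac{2\eta}{\gamma+\eta}\,(Z+2v^2\omega).\tag{22}$$

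Subtracting (22) from (21) and recalling (6), we obtain

$$b_I-s_I\ge\frac{\gamma-\eta}{\gamma+\eta}\,Z+\Big(p^4+q^4-\frac{4\eta v^2}{\gamma+\eta}\Big)\omega.$$

By (5), $p^4+q^4=(2\gamma^2-\eta^2)/(2\Delta^2)$. So the coefficient of $\omega$ is

$$\frac{(2\gamma^2-\eta^2)(\gamma+\eta)-2\eta(2\gamma-\eta)^2}{2\Delta^2(\gamma+\eta)}=\frac{(\gamma-\eta)\,[\,2(\gamma-\eta)^2+\eta^2\,]}{2\Delta^2(\gamma+\eta)}>0.$$

Finally, $\operatorname{Tr}(\mathbf A^4)\ge\eta^2/n$ and $\operatorname{Tr}(\mathbf D^4)\ge\eta^2/m$, so $Z\ge u^2\eta^2(1/n+1/m)$. This proves the first inequality in (11). The second follows from Lemma II.1. ∎

### F. Proof of Lemma V.1

Call a quantity *shared* if it has the same value for both channels. The numbers $\check w,\check z,\alpha,\beta,\gamma,\mu_I,\sigma_I$ are shared, since they are computed from $\Psi$. So is the polynomial

$$\det(\mathbf I+x\mathbf P_1+y\mathbf P_2)=\frac{\Psi(\check w+\tau x,\ \check z+y/\tau)}{\Psi(\check w,\check z)}.$$

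Expanding its logarithm shows that $\operatorname{Tr}[(x\mathbf P_1+y\mathbf P_2)^\ell]$ is shared for every $\ell$. Thus, all traces of degree three or four in (7) are shared, with the possible exception of the two in the last line. For these, the combination $4\operatorname{Tr}(\mathbf P_1^2\mathbf P_2^2)+2\omega$ is shared.

If $\omega$ changes by $\delta$ from one channel to the other, then $\operatorname{Tr}(\mathbf P_1^2\mathbf P_2^2)$ changes by $-\delta/2$. Up to shared terms,

$$\begin{aligned}
\operatorname{Tr}(\mathbf U^2\mathbf V^2)&=(p^2+q^2)^2\operatorname{Tr}(\mathbf P_1^2\mathbf P_2^2)+2p^2q^2\omega,\\
\operatorname{Tr}[(\mathbf{UV})^2]&=4p^2q^2\operatorname{Tr}(\mathbf P_1^2\mathbf P_2^2)+(p^4+q^4)\,\omega.
\end{aligned}$$

By (5), these change by $-\delta/(2\Delta)$ and $\delta/\Delta$, respectively. Hence

$$b_I-\frac\omega{2\Delta}\quad\text{and}\quad s_I+\frac\omega{2\Delta}\quad\text{are shared.}\tag{23}$$

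Now use $\mathbf R=\mathbf I$. Put $\lambda=1/(1+\check w)$, $\widehat{\mathbf T}=\mathbf D_1^{1/2}\widetilde{\mathbf T}\mathbf D_1^{1/2}$ and $\widehat{\mathbf N}=\mathbf D_1^{1/2}\mathbf N\mathbf D_1^{1/2}$. Since $\mathbf B=-\lambda\widetilde{\mathbf H}\mathbf D_1\widetilde{\mathbf T}^{1/2}$, we have

$$\omega=\lambda^4\operatorname{Tr}[(\widehat{\mathbf T}\widehat{\mathbf N})^2].$$

By (14), the polynomial $\det(\mathbf I+x\widehat{\mathbf T}+y\widehat{\mathbf N})$ is shared. As before, so is $4\operatorname{Tr}(\widehat{\mathbf T}^2\widehat{\mathbf N}^2)+2\operatorname{Tr}[(\widehat{\mathbf T}\widehat{\mathbf N})^2]$. On the other hand,

$$\|[\widehat{\mathbf T},\widehat{\mathbf N}]\|^2=2\operatorname{Tr}(\widehat{\mathbf T}^2\widehat{\mathbf N}^2)-2\operatorname{Tr}[(\widehat{\mathbf T}\widehat{\mathbf N})^2].$$

It follows that $\omega+\frac13\lambda^4\|[\widehat{\mathbf T},\widehat{\mathbf N}]\|^2$ is shared.

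Finally, $\mathbf D_1+\check z\widehat{\mathbf T}+\lambda\widehat{\mathbf N}=\mathbf I$, so

$$\lambda[\widehat{\mathbf T},\widehat{\mathbf N}]=[\mathbf D_1,\widehat{\mathbf T}]=\mathbf D_1^{3/2}[\widetilde{\mathbf T},\mathbf D_1^{-1}]\mathbf D_1^{3/2}=\lambda\,\mathbf D_1^{3/2}[\widetilde{\mathbf T},\mathbf N]\mathbf D_1^{3/2}.$$

Thus, $\omega/(2\Delta)+\chi$ is shared. Combining this with (23) proves the lemma. ∎

**Remark.** The existence of inequivalent Hermitian pencils with the same determinant is classical [17]. The tridiagonal invariance used in Section V is familiar from the study of numerical ranges [18].

## References

[1] G. Taricco, "Asymptotic mutual information statistics of separately-correlated Rician fading MIMO channels," *IEEE Trans. Inf. Theory*, vol. 54, no. 8, 2008; arXiv:0712.4011.

[2] A. L. Moustakas, S. H. Simon, and A. M. Sengupta, "MIMO capacity through correlated channels in the presence of correlated interferers and noise: A (not so) large N analysis," *IEEE Trans. Inf. Theory*, vol. 49, no. 10, 2003.

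[3] W. Hachem, O. Khorunzhiy, P. Loubaton, J. Najim, and L. Pastur, "A new approach for capacity analysis of large dimensional multi-antenna channels," arXiv:cs/0612076.

[4] J. Dumont, W. Hachem, S. Lasaulce, P. Loubaton, and J. Najim, "On the capacity achieving covariance matrix for Rician MIMO channels: An asymptotic approach," *IEEE Trans. Inf. Theory*, vol. 56, no. 3, 2010; arXiv:0710.4051.

[5] W. Hachem, M. Kharouf, J. Najim, and J. W. Silverstein, "A CLT for information-theoretic statistics of non-centered Gram random matrices," arXiv:1107.0145.

[6] X. Zhang, S. Song, and K. B. Letaief, "Fundamental limits of non-centered non-separable channels and their application in holographic MIMO communications," arXiv:2304.00223.

[7] Z. Zhuang, A. Tang, X. Zhang, D. Xu, and S. Song, "A unified framework for characterizing general MIMO channels," arXiv:2610.08932.

[8] H. Li, X. Liu, and G. Pan, "Mutual information and outage analysis of correlated non-Gaussian MIMO channels," arXiv:2612.10334.

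[9] Y. Chen and M. R. McKay, "Perturbed Hankel determinants: Applications to the information theory of MIMO wireless communications," arXiv:1007.0496.

[10] P. Kazakopoulos, P. Mertikopoulos, A. L. Moustakas, and G. Caire, "Living at the edge: A large deviations approach to the outage MIMO capacity," *IEEE Trans. Inf. Theory*, vol. 57, no. 4, 2011.

[11] V. Rivasseau, "Constructive matrix theory," *J. High Energy Phys.*, no. 09, 008, 2007.

[12] P. Desrosiers, "Duality in random matrix ensembles for all β," *Nucl. Phys. B*, vol. 817, 2009.

[13] D. C. Brydges and T. Kennedy, "Mayer expansions and the Hamilton–Jacobi equation," *J. Stat. Phys.*, vol. 48, 1987.

[14] A. Abdesselam and V. Rivasseau, "Trees, forests and jungles: A botanical garden for cluster expansions," in *Constructive Physics*, Lecture Notes in Physics, vol. 446. Springer, 1995.

[15] V. V. Petrov, *Sums of Independent Random Variables*. Springer, 1975.

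[16] H. Döring, S. Jansen, and K. Schubert, "The method of cumulants for the normal approximation," *Probab. Surveys*, vol. 19, 2022; arXiv:2102.01459.

[17] V. Vinnikov, "Self-adjoint determinantal representations of real plane curves," *Math. Ann.*, vol. 296, 1993.

[18] E. S. Brown and I. M. Spitkovsky, "On matrices with elliptical numerical ranges," *Linear Multilinear Algebra*, vol. 52, 2004.
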